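\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath,mathrsfs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Finite-Horizon $N$-Person Partially Observable Semi-Markov Games with Risk Probability Criteria and Finite Private Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers $N$-person nonzero-sum partially observable semi-Markov games in which each player minimizes the probability of missing a reward target over a finite horizon. States and public observations lie in Borel spaces, actions may be hidden, and the players may receive private signals. We assume that the sets of actions, private signals and initial types are finite and that the process does not explode. No density, continuity or sign condition is imposed, and no correlation device is added. We prove that a Nash equilibrium exists, and we describe all equilibrium risk vectors by the largest solution of a set-valued Shapley equation. We also prove that a sequential equilibrium exists, with Kreps--Wilson consistency understood pointwise. The zero-sum theorem of Wen, Xia and Yu follows as a special case. A two-person example shows that existence fails if one set of private signals is allowed to be countably infinite.
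\end{abstract}

\section{Introduction}\label{sec1}

Since \citet{shapley1953}, the players of a stochastic game have usually been judged by expected rewards. A player who has to meet a target by a deadline cares instead about the probability of missing it. This criterion becomes recursive once the remaining goal is added to the state. For completely observed games, see \citet{huang2017} in the zero-sum case and \citet{guo2025} in the nonzero-sum case.

When part of the state is hidden and all players make the same observations, the hidden part can be replaced by its conditional law \citep{ghosh2004}. For risk criteria one filters the hidden state and the accumulated reward together, as in \citet{bauerle2017}. \citet{wen2025} applied this method to two-person zero-sum partially observable semi-Markov games (POSMGs). They assume finite action sets, common observations that include the actions, a transition density, a nonnegative reward rate and non-explosion. Their main result (Theorem 3) states that the game has a value, that the value is the unique solution of a Shapley equation, and that there is a stationary saddle point. They leave the $N$-person nonzero-sum case as an open problem. The later work of \citet{bhabak2026} treats stopping and a first-passage criterion, again for zero-sum games with common observations.

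If all information is common, the nonzero-sum problem is within reach of the method of \citet{mp2003}, which gives subgame-perfect equilibria of discounted games on general state spaces. Such equilibria may need memory, since stationary ones can fail to exist \citep{levy2013,levy2015}. Hidden actions and private signals cause a further difficulty. The continuation game then depends on the policies used earlier, so backward induction is unavailable. A direct fixed-point argument also meets an obstacle: the sojourn time is typically a continuous variable that all players observe exactly, and the risks are then not jointly continuous in the weak topology on policies. For multistage games with infinite signal sets, \citet{myerson2020} obtain $\varepsilon$-equilibria whose limits need not be induced by strategies. \citet{greinecker2026} obtain exact sequential equilibria, and allow a continuum of actions and private signals. They require each signal to have a density given the entire past, including the signals of other players, which excludes a commonly observed continuous clock. Some restriction is needed, as even one-stage Bayesian games may have no measurable equilibrium \citep{simon2003}.

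This paper solves the $N$-person problem, and allows hidden actions and private signals. We assume only non-explosion and finiteness of the sets of actions, private signals and initial types. Theorem~\ref{thm:main} identifies the set of equilibrium risk vectors through a set-valued Shapley equation, and gives a Nash equilibrium that is stationary in an enlarged public state. Corollary~\ref{cor:zs} recovers the theorem of \citet{wen2025}, without their density and sign conditions. Theorem~\ref{thm:seq} gives a sequential equilibrium, for which we do not claim stationarity. Proposition~\ref{prop:ex} shows that finite sets of private signals cannot be replaced by countable ones. The model includes finite-horizon discrete-time games, and to our knowledge the existence results are new for those as well.

Several ingredients are known. The set-valued recursion comes from \citet{aps1990} and \citet{mp2003}. We decompose the game along public histories, as in \citet{nayyar2014}, and use the realization weights of \citet{stengel1996}. The main step is to show that the recursion never produces an empty set, although the continuation sets are not convex. For finite game trees, \citet{sst2021} dealt with this by carrying a homological ``spanning property'' through the induction. We follow their idea with an elementary property, and show that it survives integration over an arbitrary public observation. The passage to a sequential equilibrium uses a forward selection of limit points, in the spirit of \citet{hrr1995}, and the relation between consistency and linear inequalities found in \citet{kw1982} and \citet{kr1997}.

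Section~\ref{sec2} describes the game, and Section~\ref{sec3} constructs a filter that does not depend on the policies. Section~\ref{sec4} contains the comparison theorem, the Shapley equation and the existence of a Nash equilibrium. Section~\ref{sec5} treats sequential equilibria, Section~\ref{sec6} gives the counterexample, and Section~\ref{sec7} concludes.

\section{Partially Observable Semi-Markov Games}\label{sec2}

We write $\mathscr P(E)$ for the space of probability measures on a Borel space $E$, and $\II_B$ for the indicator of $B$. The players are $i=1,\dots,N$, and $-i$ refers to the players other than $i$. The model is
\[
\{E_X\times E_Y,\ (A^i(x)),\ \Sigma,\ (C^i),\ Q,\ r,\ (D^i)\},
\]
with the following components.
\begin{itemize}
\item $E_X$ and $E_Y$ are the Borel spaces of observed and hidden states.
\item $A^i(x)=\{1,\dots,d^i(x)\}$ is the finite action set of player $i$, where $d^i$ is Borel, and $A(x)=\prod_iA^i(x)$. By the Lusin--Novikov theorem, any nonempty finite action sets with a Borel graph can be labelled in this way.
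\item $\Sigma$ is a Borel space of public signals, possibly a single point. A public observation is $o=(\theta,x',\sigma)\in O:=(0,\infty)\times E_X\times\Sigma$, where $\theta$ is the sojourn time and $x'$ is the next observed state.
\item $C^i$ is the finite set of private signals of player $i$, and $C=\prod_iC^i$.
\item $Q(do,dy',c\mid x,y,a)$ is a Borel stochastic kernel on $O\times E_Y\times C$.
\item $r(x,y,a)\in\RR^d$ is a Borel vector of reward rates.
\item $D^i\subset\RR^d$ is the Borel set of final remaining goals that player $i$ regards as failure.
\end{itemize}

An initial condition is $z=(t,x,\mu)$. Here $t\ge0$ is the horizon, $x\in E_X$, and $\mu\in\mathscr P(K\times E_Y\times\RR^d)$, where $K=\prod_iK^i$ and $K^i$ is a finite set of \emph{types}. The sets $K^i$ are taken from a fixed countable family that contains a singleton and is closed under $K^i\mapsto K^i\times A^i(x)\times C^i$. The initial conditions form a Borel space $Z$, a disjoint union over $K$. We write $\mu(k)$ and $\mu(k^i)$ for marginal probabilities, and $\mu(\cdot\mid k)$ for the conditional law on $E_Y\times\RR^d$.

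The game starts at time $S_0=0$ with $X_0=x$. The type profile, hidden state and goal $(\kappa_0,Y_0,\Lambda_0)$ are drawn from $\mu$, and player $i$ learns $\kappa_0^i$. At epoch $n$ the players independently choose actions $A_n=(A^i_n)$. The kernel $Q(\cdot\mid X_n,Y_n,A_n)$ then produces an observation $O_{n+1}=(\Theta_{n+1},X_{n+1},\sigma_{n+1})$, a hidden state $Y_{n+1}$ and private signals $c_{n+1}$. We set
\[
S_{n+1}=S_n+\Theta_{n+1},\qquad
\Lambda_{n+1}=\Lambda_n-\big(\Theta_{n+1}\wedge[t-S_n]^+\big)\,r(X_n,Y_n,A_n),
\]
and $\kappa^i_{n+1}=(\kappa^i_n,A^i_n,c^i_{n+1})$. Player $i$ knows her type $\kappa^i_n$ and the public history
\[
H_n=(z,O_1,\dots,O_n)\in\mathscr H_n:=Z\times O^n .
\]
For a public history $h$, let $ho$ be its extension by $o$. The notation $h'\preceq h$ means that $h'$ is a prefix of $h$, possibly $h$ itself.

The type and action sets vary with $z$ and $h$, but they take countably many values, each on a Borel set. Measurability is understood, and selection theorems are applied, on each of these sets separately.

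\begin{definition}
A decision rule is a family $\phi=(\phi^i)$ with $\phi^i(\cdot\mid k^i)\in\mathscr P(A^i(x))$ for every current type $k^i$. A policy $\pi^i$ is a Borel map that assigns such a component $\pi^i_h$ to every public history $h$. The set of profiles $\pi=(\pi^i)$ is $\Pi$. A profile is completely mixed if all the numbers $\pi^i_h(a^i\mid k^i)$ are positive.
\end{definition}

By the Ionescu-Tulcea theorem, $z$ and $\pi$ determine a law $\PP^\pi_z$ of the play. The following assumption is in force through Section~\ref{sec5}.

\begin{assumption}\label{ass1}
$\PP^\pi_z(\lim_nS_n>t)=1$ for all $z=(t,x,\mu)\in Z$ and $\pi\in\Pi$.
\end{assumption}

Equivalently, $\PP^\pi_z(S_n\le t)\to0$. By conditioning on $\kappa_0$, it is enough to check this when $K$ is a singleton, so it is the non-explosion assumption of \citet{wen2025}. It holds, for example, if $Q(\theta>\delta\mid x,y,a)$ is bounded away from zero for some $\delta>0$.

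Let $(X(s),Y(s),A(s))=(X_n,Y_n,A_n)$ for $S_n\le s<S_{n+1}$. The risk of player $i$ is
\[
F^i(z,\pi):=\PP^\pi_z\Big(\Lambda_0-\int_0^tr(X(s),Y(s),A(s))\,ds\in D^i\Big).
\]

\begin{definition}
A profile $\pi$ is a Nash equilibrium at $z$ if $F^i(z,\pi)\le F^i(z,(\tilde\pi^i,\pi^{-i}))$ for every $i$ and every policy $\tilde\pi^i$.
\end{definition}

With $d=N$ and $D^i=\{\lambda:\lambda^i\ge0\}$, each player minimizes the probability that her own reward does not exceed her own goal. This is the problem posed by \citet{wen2025}. We call the game \emph{zero-sum} if $N=2$ and $D^2=\RR^d\setminus D^1$. We call it \emph{public} if the sets $C^i$ are singletons and $\sigma_{n+1}=A_n$. The game solved by \citet{wen2025} is zero-sum and public, with $d=1$, $D^1=[0,\infty)$ and no initial types.

\section{Preliminaries}\label{sec3}

When actions are hidden, posterior laws depend on the policies. We therefore compute the filter under uniform play and record the policies separately.

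Fix $z=(t,x,\mu)$ and play one step with $a$ uniform on $A(x)$, independently of $(\kappa_0,Y_0,\Lambda_0)$. Let $\bar Q(do\mid z)$ be the law of $O_1$. Let $\Upsilon(z,o)$ be a version, Borel in $(z,o)$, of the law of $(\kappa_1,Y_1,\Lambda_1)$ given $O_1=o$ \citep[Proposition 7.27]{bs1978}. We choose it so that
\begin{equation}\label{eq:version}
\mu(k)=0\quad\Longrightarrow\quad\Upsilon(z,o)(k,a,c)=0\quad\text{for all }o,a,c.
\end{equation}
To arrange this, use the unconditional law on the null set where it fails. Define the finite kernel
\[
R(do\mid z):=|A(x)|\,\II_{\{\theta\le t\}}\,\bar Q(do\mid z).
\]
For Borel $B\subset E_Y\times\RR^d$ we then have, as measures in $o$,
\begin{multline}\label{eq:step}
R(do\mid z)\,\Upsilon(z,o)\big(\{(k,a,c)\}\times B\big)\\
=\II_{\{\theta\le t\}}\int\mu(k,dy,d\lambda)\int_{E_Y}\II_B\big(y',\lambda-\theta r(x,y,a)\big)\,Q(do,dy',c\mid x,y,a).
\end{multline}
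Put $z\circ o:=([t-\theta]^+,x',\Upsilon(z,o))\in Z$. The filter $z_h=(t_h,x_h,\mu_h)$ is defined by $z_h=z$ for $h=(z)$ and $z_{ho}=z_h\circ o$. Define $\sigma$-finite measures on $\mathscr H_n$ by
\[
R_0(\cdot\mid z)=\delta_z,\qquad R_{n+1}(dh,do\mid z)=R_n(dh\mid z)R(do\mid z_h).
\]

Let $U(z):=\prod_i[0,1]^{K^i}$. The cube $U^+(z):=U(z\circ o)$ does not depend on $o$. For a \emph{weight} $\rho\in U(z)$ and a decision rule $\phi$, define $\rho\phi\in U^+(z)$ by
\[
(\rho\phi)^i(k^i,a^i,c^i):=\rho^i(k^i)\,\phi^i(a^i\mid k^i).
\]
We abbreviate $\rho(k)=\prod_j\rho^j(k^j)$ and $\rho^{-i}(k)=\prod_{j\ne i}\rho^j(k^j)$, and define $\phi(a\mid k)$ and $\phi^{-i}(a\mid k)$ in the same way. An initial weight $\rho$ and a profile $\pi$ generate the weights
\[
\rho^\pi_z=\rho,\qquad\rho^\pi_{ho}=\rho^\pi_h\pi_h .
\]
Let $\PP^\pi_{z,\rho}$ be the measure with density $\rho(\kappa_0)$ with respect to $\PP^\pi_z$, and let $F^i(z,\rho,\pi)$ be the risk computed with this measure. The original game has the constant weight $\rho=\one$.

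\begin{theorem}\label{thm:filter}
Under $\PP^\pi_{z,\rho}$ restricted to $\{S_n\le t\}$, the law of $(H_n,\kappa_n,Y_n,\Lambda_n)$ is
\[
R_n(dh\mid z)\,\rho^\pi_h(k)\,\mu_h(k,dy,d\lambda).
\]
\end{theorem}

\begin{proof}
For $n=0$ this is the definition. Suppose it holds for $n$. Given $(h,k,y,\lambda)$, the action profile $a$ has probability $\pi_h(a\mid k)$, and $S_{n+1}\le t$ means $\Theta_{n+1}\le t_h$. The factor $\rho^\pi_h(k)\pi_h(a\mid k)=\rho^\pi_{ho}(k,a,c)$ does not involve $(y,\lambda)$. Integrating out these variables by \eqref{eq:step} at $z_h$ gives the formula for $n+1$.
\end{proof}

Define
\[
g^i_z(k,a):=\int\II_{D^i}\big(\lambda-t\,r(x,y,a)\big)\,Q(\theta>t\mid x,y,a)\,\mu(k,dy,d\lambda).
\]
Splitting according to the epoch $n$ with $S_n\le t<S_{n+1}$ gives
\begin{equation}\label{eq:F}
F^i(z,\rho,\pi)=\sum_{n\ge0}\int R_n(dh\mid z)\sum_{k,a}\rho^\pi_h(k)\,\pi_h(a\mid k)\,g^i_{z_h}(k,a).
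\end{equation}
Moreover, \eqref{eq:step} gives
\begin{equation}\label{eq:mass}
g^i_z(k,a)+\sum_c\int\Upsilon(z,o)(k,a,c)\,R(do\mid z)\le\mu(k).
\end{equation}

Theorem~\ref{thm:filter} also identifies the players' beliefs. Put
\[
q^i_z(\rho;k^i):=\sum_{k^{-i}}\rho^{-i}(k)\,\mu(k)\in[0,1].
\]
Call $k$, or $k^i$, \emph{possible} at $h$ if it has positive $\mu_h$-probability. Under every profile, almost surely only possible types occur up to the horizon. If $\pi$ is completely mixed and $\rho=\one$, Bayes' rule gives a possible type $k^i$ the belief
\begin{equation}\label{eq:bayes}
\beta^{\pi,i}_h(k):=\frac{(\rho^\pi_h)^{-i}(k)\,\mu_h(k)}{q^i_{z_h}(\rho^\pi_h;k^i)}
\end{equation}
about $k^{-i}$. Here and below, a quotient with zero denominator is $0$. Given $h$ and $k$, the law of the hidden state and goal is $\mu_h(\cdot\mid k)$ under every profile. For possible $k$, let $F^i_h(k,\pi)$ be the risk of player $i$ when play continues from $h$ according to $\pi$, with types $k$ and with $(y,\lambda)$ drawn from $\mu_h(\cdot\mid k)$.

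\begin{definition}\label{def:seq}
A profile $\pi$ and beliefs $\beta=(\beta^i_h)$ form a sequential equilibrium if the following hold.\\
(a) There is a sequence of completely mixed profiles $\pi^m$ such that $\pi^m_h\to\pi_h$ and $\beta^{\pi^m}_h\to\beta_h$ for every $h$.\\
(b) For every $h$, every $i$, every $k^i$ possible at $h$ and every policy $\tilde\pi^i$,
\[
\sum_{k^{-i}}\beta^i_h(k)F^i_h(k,\pi)\le\sum_{k^{-i}}\beta^i_h(k)F^i_h\big(k,(\tilde\pi^i,\pi^{-i})\big).
\]
\end{definition}

This is the definition of \citet{kw1982} with pointwise convergence. At an initial history the beliefs are the conditional priors, so a sequential equilibrium is a Nash equilibrium at every $z$.

We use three published results. In each of them, $E$ is a Borel space.
\begin{itemize}
\item[(F1)] \citep[Theorem 28.8]{kechris1995} Let $\mathcal C$ be compact metric, and let $G\subset E\times\mathcal C$ be Borel with compact sections $G_e$. Then $\{e:G_e\ne\emptyset\}$ is Borel. On this set, $e\mapsto G_e$ is Borel for the Hausdorff metric and has a Borel selector.
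\item[(F2)] \citep{artstein1979} Let $u_m$ be uniformly bounded measurable maps from a finite measure space to $\RR^l$ with $\int u_m\to\bar u$. Then there is a measurable $u$ with $\int u=\bar u$ such that $u(o)$ is a limit point of $(u_m(o))$ for almost every $o$.
\item[(F3)] \citep{mertens2003} Let $R$ be a bounded Borel kernel from $E$ to $O$. Let $\Gamma(e,o)\subset[0,1]^l$ be nonempty and compact, with Borel graph. Let $\bar\Gamma(e)$ be the set of $R(\cdot\mid e)$-integrals of Borel selectors of $\Gamma(e,\cdot)$. Then $\bar\Gamma$ has Borel graph. Moreover, there is a Borel map $u(e,\bar u,o)\in\Gamma(e,o)$, defined for $\bar u\in\bar\Gamma(e)$, with $\int u(e,\bar u,o)R(do\mid e)=\bar u$.
\end{itemize}
The measures in (F2) and (F3) may have atoms. By (F1), almost-everywhere selectors give the same set $\bar\Gamma(e)$.

\section{Comparison Theorem and Shapley Equation}\label{sec4}

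For use in Section~\ref{sec5}, we allow a lower bound on the action probabilities. Fix $\varepsilon\in[0,1)$. Let $\Delta^i_\varepsilon(x)$ consist of the $\psi\in\mathscr P(A^i(x))$ with all entries at least $\varepsilon/|A^i(x)|$. Let $\Phi_\varepsilon(z)$ and $\Pi_\varepsilon$ be the sets of decision rules and profiles that use only these mixed actions. The original game is the case $\varepsilon=0$.

For $\rho\in U(z)$, $\phi\in\Phi_\varepsilon(z)$ and a nonnegative vector $\bar u$ indexed like $U^+(z)$, define $L=L_z(\rho,\phi,\bar u)$ and $M=M_z(\rho,\phi,\bar u)$ by
\begin{align*}
L^i(k^i,a^i)&:=\sum_{k^{-i},a^{-i}}\rho^{-i}(k)\,\phi^{-i}(a\mid k)\,g^i_z(k,a)+\sum_{c^i}\bar u^i(k^i,a^i,c^i),\\
M^i(k^i)&:=\min_{\psi\in\Delta^i_\varepsilon(x)}\sum_{a^i}\psi(a^i)L^i(k^i,a^i).
\end{align*}
Both are Borel, and continuous in $(\rho,\phi,\bar u)$. The number $L^i(k^i,a^i)$ is the unnormalized risk of type $k^i$ when she plays $a^i$. The one-step equilibrium condition on $(\rho,w,\phi,\bar u)$ is
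\begin{equation}\label{eq:one}
w^i(k^i)=M^i(k^i)=\sum_{a^i}\phi^i(a^i\mid k^i)L^i(k^i,a^i)\qquad\text{for all }i,k^i.
\end{equation}

Let $W$ be a family of sets $W(z)\subset U(z)\times U(z)$. Define $TW(z)$ as the set of pairs $(\rho,w)$, with $\rho\in U(z)$, that have a \emph{witness}. A witness consists of $\phi\in\Phi_\varepsilon(z)$ and a Borel map $u:O\to U^+(z)$ such that
\[
(\rho\phi,u(o))\in W(z\circ o)\quad\text{for $R(\cdot\mid z)$-almost every }o,
\]
and \eqref{eq:one} holds with $\bar u=\int u(o)R(do\mid z)$. The operator $T$ is monotone for inclusion. Put
\[
W_0(z):=\{(\rho,w)\in U(z)\times U(z):\ w^i(k^i)\le q^i_z(\rho;k^i)\text{ for all }i,k^i\}.
\]
Multiply \eqref{eq:mass} by $\rho^{-i}(k)\phi^{-i}(a\mid k)$ and sum over $(k^{-i},a^{-i})$. This shows that
\begin{equation}\label{eq:bound}
(\rho\phi,u(o))\in W_0(z\circ o)\ \text{a.e.}\quad\Longrightarrow\quad0\le L^i(k^i,a^i)\le q^i_z(\rho;k^i).
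\end{equation}
Hence $TW_0\subset W_0$, and the families $W_n:=T^nW_0$ decrease. Let $W^*:=\bigcap_nW_n$.

\begin{lemma}\label{lem:closed}
Let $W\subset W_0$ have nonempty compact values, and fix $z$. Let $u_m:O\to U^+(z)$ be Borel with integrals $\bar u_m$, and let $(\rho_m,w_m,\phi_m,\bar u_m)$ satisfy \eqref{eq:one}. Suppose that
\[
\operatorname{dist}\big((\rho_m\phi_m,u_m(o)),W(z\circ o)\big)\to0\quad\text{for almost every }o.
\]
Then the sequence $(\rho_m,w_m,\phi_m,\bar u_m)$ is bounded. For each of its limit points $(\rho,w,\phi,\bar u)$, the pair $(\rho,w)$ belongs to $TW(z)$ and has a witness $(\phi,u)$ with $\int u\,dR=\bar u$.
\end{lemma}

\begin{proof}
Boundedness follows from $R(O\mid z)\le|A(x)|$. Pass to a convergent subsequence, and take $u$ from (F2). For almost every $o$, the point $(\rho\phi,u(o))$ is a limit point of $(\rho_m\phi_m,u_m(o))$, so it lies in $W(z\circ o)$. Condition \eqref{eq:one} passes to the limit by continuity.
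\end{proof}

Nonemptiness alone is too weak an induction hypothesis for the sets $W_n(z)$. The admissible continuation $u$ depends on $\phi$, while $\phi$ must be optimal against $u$, and the set of admissible $\bar u$ need not be convex. We use the following stronger property.

\begin{definition}
Let $U$ be a cube. A fixed-point set in $U\times U$ is a set of the form
\[
\{(\rho,\eta(\rho,s)):\ \rho\in U,\ s\in J,\ f(\rho,s)=s\},
\]
where $J$ is a nonempty compact convex subset of a Euclidean space, and $f:U\times J\to J$ and $\eta:U\times J\to U$ are continuous. A compact set $G\subset U\times U$ is solvable if every neighborhood of $G$ contains a fixed-point set.
\end{definition}

By Brouwer's theorem and compactness, a solvable set contains a pair $(\rho,w)$ for every $\rho\in U$. A decreasing intersection of solvable sets is solvable, because every open neighborhood of the intersection contains one of the sets.

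Let $\mathscr W$ be the class of families $W\subset W_0$ that have Borel graph and solvable values. Taking $\eta=0$ shows that $W_0\in\mathscr W$.

\begin{lemma}\label{lem:solv}
Let $W\in\mathscr W$.\\
(a) The family $TW$ has compact values and Borel graph. There are Borel maps $\phi^*(z,\rho,w)$ and $u^*(z,\rho,w,o)$ that give a witness for every $(\rho,w)\in TW(z)$, with $(\rho\phi^*,u^*)\in W(z\circ o)$ for every $o$.\\
(b) Every $TW(z)$ is solvable. Consequently, $TW\in\mathscr W$.
\end{lemma}

\begin{proof}
(a) Compactness follows from Lemma~\ref{lem:closed}. For $\rho'\in U^+(z)$, let
\[
\Gamma(z,\rho',o):=\{u:(\rho',u)\in W(z\circ o)\}.
\]
These sets are nonempty and compact, and $\Gamma$ has Borel graph. By (F3), the set
\[
G:=\{(z,\rho,w,\phi,\bar u):\ \phi\in\Phi_\varepsilon(z),\ \bar u\in\bar\Gamma(z,\rho\phi),\ \eqref{eq:one}\text{ holds}\}
\]
is Borel. Its sections at fixed $(z,\rho,w)$ are compact by Lemma~\ref{lem:closed}, and its projection on these coordinates is the graph of $TW$. By (F1), this graph is Borel and $G$ has a Borel selector $(\phi^*,\bar u^*)$. Applying the map in (F3) to $(z,\rho\phi^*)$ and $\bar u^*$ gives $u^*$.

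(b) Fix $z$ and $m\ge1$. By (F1), $o\mapsto W(z\circ o)$ is a Borel map into the space of nonempty compact subsets of $U^+(z)\times U^+(z)$. That space is compact in the Hausdorff metric. We can therefore partition $O$ into finitely many nonempty Borel sets $O_j$, on each of which the map has oscillation less than $1/m$. Choose $o_j\in O_j$. Choose a fixed-point set, with data $(J_j,f_j,\eta_j)$, inside the $1/m$-neighborhood of $W(z\circ o_j)$.

Let $J:=\Phi_\varepsilon(z)\times\prod_jJ_j$. For $\rho\in U(z)$ and $s=(\phi,(s_j))\in J$, put
\[
u(o):=\eta_j(\rho\phi,s_j)\quad(o\in O_j),\qquad
\bar u:=\sum_jR(O_j\mid z)\,\eta_j(\rho\phi,s_j),
\]
and let $L$ and $M$ be evaluated at $(\rho,\phi,\bar u)$. Define $f(\rho,s)\in J$ by the simultaneous replacements
\[
\phi^i(\cdot\mid k^i)\mapsto\operatorname{proj}_{\Delta^i_\varepsilon(x)}\big(\phi^i(\cdot\mid k^i)-L^i(k^i,\cdot)\big),
\qquad s_j\mapsto f_j(\rho\phi,s_j),
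\]
where $\operatorname{proj}$ is the Euclidean projection. Define $\eta(\rho,s):=M\wedge1$, coordinatewise. These maps are continuous, so they define a fixed-point set $G_m$.

Suppose that $f(\rho,s)=s$. By the variational inequality for the projection, $\phi^i(\cdot\mid k^i)$ minimizes $\psi\mapsto\sum_{a^i}\psi(a^i)L^i(k^i,a^i)$ over $\Delta^i_\varepsilon(x)$. Thus \eqref{eq:one} holds with $w=M$. Since $s_j=f_j(\rho\phi,s_j)$, we also have
\[
\operatorname{dist}\big((\rho\phi,u(o)),W(z\circ o)\big)\le2/m\qquad\text{for every }o.
\]

Now take any points $(\rho_m,w_m\wedge1)\in G_m$, where $w_m$ is the corresponding value of $M$. By Lemma~\ref{lem:closed}, the sequence $(\rho_m,w_m)$ is bounded and all its limit points lie in $TW(z)$. Since $TW(z)\subset W_0(z)$, truncation at $1$ does not change these limit points. It follows that each neighborhood of $TW(z)$ contains $G_m$ for all large $m$.
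\end{proof}

\begin{theorem}[Comparison Theorem]\label{thm:comp}
Fix $z$, $\rho\in U(z)$ and $\pi\in\Pi_\varepsilon$. Let $h\mapsto b_h$ be Borel on the histories starting at $z$, and put $\bar b_h=\int b_{ho}R(do\mid z_h)$. Suppose that, for all these histories,
\begin{equation}\label{eq:b}
(\rho^\pi_h,b_h)\in W_0(z_h),\qquad b_h=M_{z_h}(\rho^\pi_h,\pi_h,\bar b_h).
\end{equation}
Write $L_h=L_{z_h}(\rho^\pi_h,\pi_h,\bar b_h)$. Let $(\tilde\rho,\tilde\pi)\in U(z)\times\Pi_\varepsilon$ differ from $(\rho,\pi)$ only in the components of player $i$, and let $\tilde\rho_h$ be the weights it generates. Then, under Assumption~\ref{ass1},
\begin{multline}\label{eq:comp}
F^i(z,\tilde\rho,\tilde\pi)=\langle\tilde\rho^i,b^i_z\rangle\\
+\sum_{n\ge0}\int R_n(dh\mid z)\sum_{k^i}\tilde\rho^i_h(k^i)\Big[\sum_{a^i}\tilde\pi^i_h(a^i\mid k^i)L^i_h(k^i,a^i)-b^i_h(k^i)\Big].
\end{multline}
Every bracket is nonnegative, so $F^i(z,\tilde\rho,\tilde\pi)\ge\langle\tilde\rho^i,b^i_z\rangle$.
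\end{theorem}

\begin{proof}
Let $B_n:=\int\langle\tilde\rho^i_h,b^i_h\rangle R_n(dh\mid z)$. The weights of the other players are unchanged. Hence the first condition in \eqref{eq:b} and Theorem~\ref{thm:filter} give
\[
0\le B_n\le\int R_n(dh\mid z)\sum_k\tilde\rho_h(k)\mu_h(k)=\PP^{\tilde\pi}_{z,\tilde\rho}(S_n\le t)\longrightarrow0.
\]
Let $p_n$ be the $n$th term of the series \eqref{eq:F} for $F^i(z,\tilde\rho,\tilde\pi)$. By the definition of $L$, the $n$th term of the series in \eqref{eq:comp} equals $p_n+B_{n+1}-B_n$. Summing over $n$ proves \eqref{eq:comp}. The brackets are nonnegative by the second condition in \eqref{eq:b}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Consider the $N$-person game of Section~\ref{sec2}, with finite sets of actions, private signals and initial types. Suppose that Assumption~\ref{ass1} holds, and take $\varepsilon=0$.\\
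(a) The family $W^*$ belongs to $\mathscr W$. It is the largest family contained in $W_0$ that solves the Shapley equation
\begin{equation}\label{eq:shapley}
W=TW.
\end{equation}
(b) There is a profile $\pi^*$ that is a Nash equilibrium at every $z$. It is stationary in a public state $\chi_h=(z_h,\rho_h,w_h)$: for Borel maps $\phi^*$ and $u^*$,
\begin{equation}\label{eq:stat}
\pi^*_h=\phi^*(\chi_h),\qquad\chi_{ho}=\big(z_h\circ o,\ \rho_h\pi^*_h,\ u^*(\chi_h,o)\big).
\end{equation}
(c) The set of risk vectors $(F^i(z,\pi))_{i}$ of all Nash equilibria at $z$ is the nonempty compact set
\begin{equation}\label{eq:set}
\Big\{\Big(\sum_{k^i}w^i(k^i)\Big)_{i=1}^N:\ (\one,w)\in W^*(z)\Big\}.
\end{equation}
Each of these vectors is attained by an equilibrium of the form \eqref{eq:stat}.
\end{theorem}

\begin{proof}
The arguments for (a) and (b) apply to every $\varepsilon\in[0,1)$, with profiles and deviations restricted to $\Pi_\varepsilon$.

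(a) By Lemma~\ref{lem:solv}, every $W_n$ belongs to $\mathscr W$, and hence so does $W^*$. Monotonicity gives $TW^*\subset W_{n+1}$ for all $n$, so $TW^*\subset W^*$. Conversely, let $(\rho,w)\in W^*(z)$. For each $n$, choose a witness $(\phi_n,u_n)$ for $(\rho,w)\in TW_n(z)$. The compact sets $W_n(z\circ o)$ decrease to $W^*(z\circ o)$, so they converge to it in the Hausdorff metric. Lemma~\ref{lem:closed} gives $(\rho,w)\in TW^*(z)$. Finally, a solution $W\subset W_0$ satisfies $W=T^nW\subset W_n$ for all $n$.

(b) Apply Lemma~\ref{lem:solv}(a) to $W^*=TW^*$. Start \eqref{eq:stat} from any $\chi_z=(z,\rho,w)$ with $(\rho,w)\in W^*(z)$. Then $(\rho_h,w_h)\in W^*(z_h)$ at every history, and $b_h=w_h$ satisfies \eqref{eq:b}. By \eqref{eq:one}, all brackets in \eqref{eq:comp} vanish when $\tilde\pi=\pi^*$. Therefore
\begin{equation}\label{eq:verify}
F^i(z,\rho,\pi^*)=\langle\rho^i,w^i\rangle,\qquad
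F^i\big(z,(\tilde\rho^i,\rho^{-i}),(\tilde\pi^i,\pi^{*,-i})\big)\ge\langle\tilde\rho^i,w^i\rangle
\end{equation}
for all $i$, $\tilde\rho^i$ and $\tilde\pi^i$. By solvability and (F1), there is a Borel map $w(z)$ with $(\one,w(z))\in W^*(z)$. Starting from $\chi_z=(z,\one,w(z))$ gives the required profile.

(c) By \eqref{eq:verify}, every vector in \eqref{eq:set} is attained by an equilibrium of the form \eqref{eq:stat}. Conversely, let $\pi$ be a Nash equilibrium at $z$, and take $\rho=\one$. Define
\[
b^{(0)}_h=0,\qquad b^{(l+1)}_h=M_{z_h}\Big(\rho^\pi_h,\pi_h,\int b^{(l)}_{ho}R(do\mid z_h)\Big).
\]
These Borel maps increase with $l$, and $(\rho^\pi_h,b^{(l)}_h)\in W_0(z_h)$ by \eqref{eq:bound}. By monotone convergence, their limit $b$ satisfies \eqref{eq:b}.

If player $i$ always plays the first minimizer of $L^i_h(k^i,\cdot)$, then \eqref{eq:comp} shows that her risk is $\sum_{k^i}b^i_z(k^i)$. Since $\pi$ is an equilibrium, it follows that $F^i(z,\pi)=\sum_{k^i}b^i_z(k^i)$ and that the series in \eqref{eq:comp} vanishes for $\tilde\pi=\pi$. Thus, for all $n$ and $R_n$-almost every $h$, every type of positive weight uses only minimizing actions. At types of weight zero, replace $\pi^i_h(\cdot\mid k^i)$ by a minimizing action. This changes neither $\rho^\pi_h\pi_h$ nor $L_h$. The resulting rule $\phi_h$ satisfies \eqref{eq:one} with $w=b_h$ and $\bar u=\bar b_h$.

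We claim that for every $l$,
\[
(\rho^\pi_h,b_h)\in W_l(z_h)\quad\text{for all $n$ and $R_n$-almost every }h.
\]
This holds for $l=0$. If it holds for $l$, Fubini's theorem shows that, for almost every $h$, the rule $\phi_h$ and the map $o\mapsto b_{ho}$ form a witness for $(\rho^\pi_h,b_h)\in TW_l(z_h)$. This proves the claim. Since $R_0(\cdot\mid z)=\delta_z$, we conclude that $(\one,b_z)\in W^*(z)$.
\end{proof}

In the zero-sum case the Shapley equation yields a scalar equation with a unique solution. Write $|\rho|_z=\sum_k\rho(k)\mu(k)$.

\begin{corollary}\label{cor:zs}
Under the hypotheses of Theorem~\ref{thm:main}, suppose that the game is zero-sum.\\
(a) The game in which player 1 minimizes and player 2 maximizes $F^1(z,\rho,\cdot)$ has a saddle point. Its value $V(z,\rho)$ is the unique Borel function with $0\le V(z,\rho)\le|\rho|_z$ that satisfies
\begin{equation}\label{eq:zs}
V(z,\rho)=\inf_{\phi^1}\sup_{\phi^2}\Big\{\sum_{k,a}\rho(k)\phi(a\mid k)g^1_z(k,a)+\int V(z\circ o,\rho\phi)R(do\mid z)\Big\}.
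\end{equation}
(b) Suppose also that the game is public. Consider initial conditions without types, and delete the type coordinate from $z\circ o$. Then the value is the unique $[0,1]$-valued Borel solution of
\begin{equation}\label{eq:public}
V(z)=\min_{\phi^1}\max_{\phi^2}\sum_a\phi^1(a^1)\phi^2(a^2)\Big[g^1_z(a)+\int_{\{\sigma=a\}}V(z\circ o)R(do\mid z)\Big].
\end{equation}
There is a saddle point whose decision rules depend only on the current $(t,x,\mu)$.
\end{corollary}

\begin{proof}
(a) Since $F^1+F^2=|\rho|_z$, \eqref{eq:verify} gives a saddle point. Put $V^1=V$ and $V^2=|\rho|_z-V$. For $(\rho,w)\in W^*(z)$, \eqref{eq:verify} also gives
\begin{equation}\label{eq:support}
V^i\big(z,(\tilde\rho^i,\rho^{-i})\big)\ge\langle\tilde\rho^i,w^i\rangle,\quad\text{with equality if }\tilde\rho^i=\rho^i.
\end{equation}
A Borel selection of $w$ shows that $V$ is Borel.

Let $\Psi^i(\phi)$ be the expression in braces in \eqref{eq:zs}, formed with $g^i$ and $V^i$. By \eqref{eq:step}, $\Psi^1+\Psi^2=|\rho|_z$. Take a witness $(\phi,u)$ for $(\rho,w)\in TW^*(z)$. Applying \eqref{eq:support} at $z\circ o$ yields
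\[
\Psi^i(\tilde\phi^i,\phi^{-i})\ge\sum_{k^i,a^i}\rho^i(k^i)\tilde\phi^i(a^i\mid k^i)L^i(k^i,a^i)\ge\langle\rho^i,w^i\rangle=V^i(z,\rho)
\]
for $i=1,2$ and all $\tilde\phi^i$. Hence $\phi$ is a saddle point of $\Psi^1$ with value $V(z,\rho)$, which proves \eqref{eq:zs}.

Let $V'$ be another solution in the stated class, and put $\Delta=|V-V'|$. Then
\[
\Delta(z,\rho)\le\sup_\phi\int\Delta(z\circ o,\rho\phi)R(do\mid z).
\]
Choose $\alpha_n\in(0,1)$ with $\prod_n\alpha_n\ge1/2$. The set of $(z,\rho,\phi)$ for which the integral is at least $\alpha_n\Delta(z,\rho)$ is Borel and has nonempty sections. It has a universally measurable selector by the Jankov--von Neumann theorem \citep[Theorem 18.1]{kechris1995}. Fix $(z,\rho)$ and use these selectors successively to define a profile $\pi$. At stage $n$, modify the rule on an $R_n$-null set to make it Borel. By Theorem~\ref{thm:filter},
\[
\tfrac12\Delta(z,\rho)\le\int\Delta(z_h,\rho^\pi_h)R_n(dh\mid z)\le\PP^\pi_{z,\rho}(S_n\le t)\longrightarrow0.
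\]

(b) For almost every $o$ with $\sigma=a$, the measure $\Upsilon(z,o)$ is concentrated on the one type profile that records $a$. The game at $(z\circ o,\one\phi)$ is then the game without types, multiplied by $\phi^1(a^1)\phi^2(a^2)$. So \eqref{eq:zs} implies \eqref{eq:public}.

The rest is the comparison argument of \citet{wen2025}. Let $v$ be any $[0,1]$-valued Borel solution of \eqref{eq:public}. By (F1), choose Borel optimal mixed actions in its matrix games. Let $z_n$ be the filter at epoch $n$, with the type deleted after each update. By \eqref{eq:step} and induction, its third coordinate is the law of $(Y_n,\Lambda_n)$ given $H_n$ on $\{S_n\le t\}$. Suppose player 1 uses her stationary rule against any policy of player 2, and put $B_n=\EE[v(z_n);S_n\le t]$. Then $B_n\ge p_n+B_{n+1}$, where $p_n$ is the $n$th term of \eqref{eq:F} for player 1, and $B_n\to0$. Thus $F^1\le v$. In the same way, the rule of player 2 guarantees $F^1\ge v$. Hence $v=V$, and the two rules form a saddle point.
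\end{proof}

On $\{\sigma=a\}$, the measure $R(\cdot\mid z)$ in \eqref{eq:public} is the law of the next observation under the action pair $a$, restricted to $\theta\le t$. Part (b) therefore contains Theorem 3 of \citet{wen2025}.

\section{Sequential Equilibria}\label{sec5}

We now let $\varepsilon\to0$. There are two difficulties. With uncountably many histories, the constrained equilibria need not have a pointwise convergent subsequence, so limit points must be chosen history by history without changing the continuation integrals. Definition~\ref{def:seq}(a) then asks for one sequence that converges at all histories. The next two lemmas deal with these points in turn.

\begin{lemma}\label{lem:limit}
For $m\ge1$, let $\xi^m_h\in\mathcal C_h$ and $\zeta^m_h\in U(z_h)$ be Borel in $h$. Here $\mathcal C_h$ is one of countably many compact metric spaces, chosen in a Borel way. Then there are Borel maps $\xi_h$ and $\zeta_h$ with the following property. For every $h$ there is a subsequence along which, for all $h'\preceq h$,
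\[
\xi^m_{h'}\to\xi_{h'},\qquad\zeta^m_{h'}\to\zeta_{h'},\qquad
\int\zeta^m_{h'o}R(do\mid z_{h'})\to\int\zeta_{h'o}R(do\mid z_{h'}).
\]
\end{lemma}

\begin{proof}
Put $\bar\zeta^m_h=\int\zeta^m_{ho}R(do\mid z_h)$ and $\Xi^m_h=(\xi^m_{h'},\zeta^m_{h'},\bar\zeta^m_{h'})_{h'\preceq h}$. Let $\mathcal L(h)$ be the set of limit points of $(\Xi^m_h)_m$. It is nonempty and compact. Its graph is Borel, being defined by $\liminf_m\operatorname{dist}(\Xi^m_h,\Xi)=0$.

By induction on the length of $h$, we choose Borel triples $(\xi_h,\zeta_h,\bar\zeta_h)$ such that
\[
\Xi_h:=(\xi_{h'},\zeta_{h'},\bar\zeta_{h'})_{h'\preceq h}\in\mathcal L(h),\qquad
\bar\zeta_h=\int\zeta_{ho}R(do\mid z_h).
\]
The second condition is arranged when the successors of $h$ are treated. For length $0$, use (F1).

Given $\Xi_h$, let $G(h,o)$ be the set of triples that extend $\Xi_h$ to a point of $\mathcal L(ho)$. Let $\Gamma(h,o)$ be its projection on the $\zeta$-coordinate. Both have compact values and, by (F1), Borel graphs. For fixed $h$, take a subsequence along which $\Xi^m_h\to\Xi_h$. By compactness, every limit point of $\zeta^m_{ho}$ along this subsequence belongs to $\Gamma(h,o)$. Hence $\Gamma(h,o)$ is nonempty, and (F2) gives $\bar\zeta_h\in\bar\Gamma(h)$. Now (F3) provides a jointly Borel $\zeta_{ho}\in\Gamma(h,o)$ with integral $\bar\zeta_h$. By (F1), it can be completed in a Borel way to a triple in $G(h,o)$.
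\end{proof}

For a completely mixed profile $\pi$, let $\ell_h(\pi)\in\RR^{n(h)}$ list the numbers $\log\pi^i_{h'}(a^i\mid k^i)$ for all $h'\preceq h$ and all $i,k^i,a^i$. Put
\[
\tau_h(\pi):=\big(\langle\alpha,\ell_h(\pi)\rangle\big)_{\alpha\in\mathbb Z^{n(h)}}\in[-\infty,\infty]^{\mathbb Z^{n(h)}}.
\]
The space on the right is compact and metrizable. The point $\tau_h(\pi)$ records the logarithms of all ratios of products of action probabilities along $h$.

\begin{lemma}\label{lem:single}
Let $\pi^m$ be completely mixed profiles, and let $h\mapsto\tau_h$ be Borel. Suppose that for every $h$ there is a subsequence along which $\tau_{h'}(\pi^m)\to\tau_{h'}$ for all $h'\preceq h$. Then there are completely mixed profiles $\hat\pi^m$ such that $\tau_h(\hat\pi^m)\to\tau_h$ for every $h$, along the whole sequence.
\end{lemma}

\begin{proof}
We define $\hat\pi^m_h$ for all $m$ by induction on the length of $h$. Let $\ell^m$ list the logarithms already defined at the proper prefixes of $h$; for length $0$ the list is empty. Split $\alpha=(\alpha',\alpha'')$ into the coordinates of the proper prefixes and those of $h$. The induction hypothesis and the assumption on $\tau$ give
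\begin{equation}\label{eq:old}
\langle\alpha',\ell^m\rangle\to\tau_h(\alpha',0)\qquad\text{for every integer vector }\alpha'.
\end{equation}

Call $(\alpha,b)\in\mathbb Z^{n(h)}\times\mathbb Q$ \emph{valid} if $\tau_h(\alpha)>b$. We claim that, for finitely many valid pairs $(\alpha_s,b_s)$, the system
\begin{equation}\label{eq:system}
\langle\alpha'_s,\ell^m\rangle+\langle\alpha''_s,e\rangle>b_s\qquad\text{for all }s
\end{equation}
has a rational solution $e$ for all large $m$. By Fourier--Motzkin elimination, it has a real solution if and only if
\[
\Big\langle\sum_s\nu_s\alpha'_s,\ \ell^m\Big\rangle>\sum_s\nu_sb_s
\]
for all $\nu$ in a certain finite set that does not depend on $m$. Each such $\nu$ is a nonzero vector of nonnegative integers with $\sum_s\nu_s\alpha''_s=0$. The function $\tau_h$ is a pointwise limit of additive functions, and $\tau_h(\alpha_s)>b_s$. Hence $\tau_h(\sum_s\nu_s\alpha_s)>\sum_s\nu_sb_s$. By \eqref{eq:old}, the displayed inequalities hold for large $m$. The solution set of \eqref{eq:system} is open, so the claim follows.

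Enumerate $\mathbb Z^{n(h)}\times\mathbb Q$ and the rational vectors $e$. For each $m$, take the largest $j\in\{0,\dots,m\}$ such that the valid pairs among the first $j$ pairs give a solvable system \eqref{eq:system}. Let $e^m$ be its first rational solution. These choices are Borel in $h$, and $j\to\infty$ by the claim. Thus
\[
\liminf_m\langle\alpha,(\ell^m,e^m)\rangle\ge\tau_h(\alpha)\qquad\text{for all }\alpha.
\]
Since $\tau_h(-\alpha)=-\tau_h(\alpha)$, these inner products converge to $\tau_h(\alpha)$.

Taking unit vectors $\alpha$ shows that $\exp e^m$ converges to a limit point of the decision rules $\pi^m_h$. In particular, $\sum_{a^i}\exp e^m(i,k^i,a^i)\to1$ for all $i,k^i$. Define $\hat\pi^m_h$ by dividing $\exp e^m$ by these sums. This changes each logarithm by a quantity tending to $0$, so $\tau_h(\hat\pi^m)\to\tau_h$.
\end{proof}

\begin{theorem}\label{thm:seq}
Under Assumption~\ref{ass1}, the $N$-person game of Section~\ref{sec2}, with finite sets of actions, private signals and initial types, has a sequential equilibrium.
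\end{theorem}

\begin{proof}
\emph{Step 1: conditional form of the equations.} For a profile $\pi$, beliefs $\beta$ and Borel $v_h\in U(z_h)$, define
\begin{align*}
\delta^i_h(k,a)&:=\beta^i_h(k)\,\pi^{-i}_h(a\mid k)/\mu_h(k),\\
\gamma^i_{ho}(k^i,a^i,c^i)&:=\sum_{k^{-i},a^{-i},c^{-i}}\delta^i_h(k,a)\,\mu_{ho}(k,a,c),\\
\hat L^i_h(k^i,a^i)&:=\sum_{k^{-i},a^{-i}}\delta^i_h(k,a)\,g^i_{z_h}(k,a)
+\sum_{c^i}\int(\gamma^i_{ho}v^i_{ho})(k^i,a^i,c^i)\,R(do\mid z_h).
\end{align*}
We shall find $(\pi,\beta,v)$ such that, at all histories,
\begin{gather}
\gamma^i_{ho}(k^i,a^i,c^i)\,\beta^i_{ho}(k,a,c)=\delta^i_h(k,a)\,\mu_{ho}(k,a,c),\label{eq:B}\\
v^i_h(k^i)=\min_{a^i}\hat L^i_h(k^i,a^i)=\sum_{a^i}\pi^i_h(a^i\mid k^i)\hat L^i_h(k^i,a^i)\quad\text{for possible }k^i.\label{eq:opt}
\end{gather}

Let $\pi^m$, $\rho^m_h$ and $w^m_h$ be given by the proof of Theorem~\ref{thm:main}(b) with $\varepsilon=1/(m+1)$ and initial weight $\one$. All these weights are positive. Put
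\[
q^{m,i}_h=q^i_{z_h}(\rho^m_h;\cdot),\qquad\beta^m=\beta^{\pi^m},\qquad v^{m,i}_h=w^{m,i}_h/q^{m,i}_h\in[0,1].
\]
By \eqref{eq:version} and \eqref{eq:bayes},
\[
\gamma^{m,i}_{ho}(k^i,a^i,c^i)=q^{m,i}_{ho}(k^i,a^i,c^i)/q^{m,i}_h(k^i).
\]
Hence $(\pi^m,\beta^m)$ satisfies \eqref{eq:B}. Dividing \eqref{eq:one} by $q^{m,i}_h(k^i)$ shows that $(\pi^m,\beta^m,v^m)$ satisfies \eqref{eq:opt}, with the minimum taken over $\Delta^i_\varepsilon(x_h)$ in place of the pure actions.

\emph{Step 2: the limit.} Let $\underline\mu_h$ be the smallest positive value of $\mu_h(k)$. Then $\gamma^m_{ho}\le1/\underline\mu_h$. Apply Lemma~\ref{lem:limit} to
\[
\xi^m_h=\big(\pi^m_h,\beta^m_h,v^m_h,\tau_h(\pi^m)\big),\qquad
\zeta^m_{ho}=\underline\mu_h\,\gamma^m_{ho}v^m_{ho},
\]
with $\zeta^m=0$ at initial histories. Write $\xi_h=(\pi_h,\beta_h,v_h,\tau_h)$. For fixed $h$ and $o$, the quantities $\delta_h$ and $\gamma_{ho}$ are continuous in $(\pi_h,\beta_h)$. Passing to the limit along the subsequence for $ho$ gives \eqref{eq:B} and $\zeta_{ho}=\underline\mu_h\gamma_{ho}v_{ho}$. Along the subsequence for $h$, convergence of the integrals then gives $\hat L^m_h\to\hat L_h$. This proves \eqref{eq:opt}. Also, for possible $k^i$, the limit $\beta^i_h(k^i,\cdot)$ is a probability vector supported on possible profiles.

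\emph{Step 3: consistency.} Take $\hat\pi^m$ from Lemma~\ref{lem:single}. For any completely mixed profile $\pi'$ and any possible $k$, \eqref{eq:bayes} can be written as
\[
\frac1{\beta^{\pi',i}_h(k)}=\sum_{\tilde k\text{ possible},\ \tilde k^i=k^i}\frac{\mu_h(\tilde k)}{\mu_h(k)}\cdot\frac{\rho^{\pi'}_h(\tilde k)}{\rho^{\pi'}_h(k)}.
\]
Each ratio of weights, and each entry of $\pi'_h$, is the exponential of a coordinate of $\tau_h(\pi')$. Addition is continuous on $[0,\infty]$. Thus a limit of $\tau_h(\pi')$ determines the limits of $\pi'_h$ and $\beta^{\pi'}_h$. The sequence $\tau_h(\hat\pi^m)$ has the same limit as the subsequence of $\tau_h(\pi^m)$ used in Step 2. Therefore $\hat\pi^m_h\to\pi_h$ and $\beta^{\hat\pi^m}_h\to\beta_h$ for every $h$.

\emph{Step 4: sequential rationality.} Fix a history $h_0$, a player $i$, a possible type $k^i_0$ and a policy $\tilde\pi^i$. Start play at $h_0$, with the other types drawn from $\beta^i_{h_0}(k^i_0,\cdot)$ and the hidden variables drawn from $\mu_{h_0}(\cdot\mid k)$. Let the players follow $(\tilde\pi^i,\pi^{-i})$. For histories extending $h_0$, define
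\[
\omega_{h_0}=\II_{\{k^i_0\}},\qquad
\omega_{ho}(k^i,a^i,c^i)=\omega_h(k^i)\,\tilde\pi^i_h(a^i\mid k^i)\,\gamma^i_{ho}(k^i,a^i,c^i).
\]
These numbers vanish at types that are not possible. Regard $R_n(\cdot\mid z_{h_0})$ as a measure on the $n$-step extensions of $h_0$. By induction, using \eqref{eq:step} and then \eqref{eq:B}, the law after $n$ further jumps within the horizon is
\[
R_n(dh\mid z_{h_0})\,\omega_h(k^i)\,\beta^i_h(k)\,\mu_h(dy,d\lambda\mid k).
\]
Its total mass tends to $0$, by Assumption~\ref{ass1} applied at $z_{h_0}$ conditionally on each possible type profile. Hence
\[
B_n:=\int\langle\omega_h,v^i_h\rangle R_n(dh\mid z_{h_0})\longrightarrow0.
\]
Let $p_n$ be the probability that there are exactly $n$ further jumps within the horizon and that player $i$ fails. By \eqref{eq:opt},
\[
B_n\le\int R_n(dh\mid z_{h_0})\sum_{k^i,a^i}\omega_h(k^i)\,\tilde\pi^i_h(a^i\mid k^i)\,\hat L^i_h(k^i,a^i)=p_n+B_{n+1},
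\]
with equality if $\tilde\pi^i=\pi^i$. Summing over $n$ shows that the risk of player $i$ is at least $v^i_{h_0}(k^i_0)$, with equality for $\pi^i$. This is Definition~\ref{def:seq}(b).
\end{proof}

\section{A Game without Equilibrium}\label{sec6}

Finiteness of the private information was used to keep the continuation vector finite-dimensional, as (F2) and (F3) require. The following example shows that the restriction cannot be dropped. Like the example of \citet{levy2015} for stationary equilibria, it forces an average of continuation equilibria that is not itself a continuation equilibrium.

\begin{proposition}\label{prop:ex}
There is a two-person game, with at most two actions per player, that has no Nash equilibrium at some $z$. It satisfies all hypotheses of Theorem~\ref{thm:main}, except that $C^2$ is countably infinite.
\end{proposition}

\begin{proof}
Let $\xi=(\xi_1,\xi_2,\dots)$ have independent coordinates, uniform on $[-1,1]$. For $l\ge1$, partition $[-1,1]^{\mathbb N}$ into boxes by cutting each of the first $l$ coordinates into $2^l$ equal intervals. List all these boxes as $B_2,B_3,\dots$ in order of increasing $l$. Then $B_n$ has positive probability and depends only on $\xi_1,\dots,\xi_{n-1}$.

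All sojourn times equal $1$, the horizon is $4$, and actions are hidden. At time $0$ there is no choice. At time $1$, player 2 receives a private signal $n\ge1$ with probability $2^{-n}$, and players 1 and 2 choose $a$ and $b$ in $\{0,1\}$. At time $2$, the vector $\xi$ is drawn independently and observed by both, and they choose $a'$ and $b'$ in $\{0,1\}$. The hidden state stores $(n,a,b)$. Put
\begin{align*}
u^1&=a\,(b'-\tfrac34)+a'\,b\,\xi_n,\\
u^2&=b'(a'-\tfrac14)+b\cdot
\begin{cases}a-\tfrac12,&n=1,\\ \II_{B_n}(\xi)\,(\tfrac13-a'),&n\ge2.\end{cases}
\end{align*}
Then $|u^i|\le2$. At time $3$ the process enters an absorbing state $e\in\{0,1\}^2$, where $e^i=1$ with probability $(2+u^i)/4$. The reward rate is $r^i=e^i$ in that state and $0$ before. Both goals are $0$, and $D^i=\{\lambda:\lambda^i\ge0\}$. Thus $F^i=\frac12-\frac14\EE u^i$, so player $i$ maximizes $\EE u^i$.

For a given profile, let
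\[
\alpha=\PP(a=1),\quad\beta_n=\PP(b=1\mid n),\quad f(\xi)=\PP(a'=1\mid\xi),\quad g(\xi)=\PP(b'=1\mid\xi),
\]
and put $G=\sum_n2^{-n}\beta_n\xi_n$. Given $\xi$, the pair $(a,a')$ is independent of $(n,b,b')$. Hence
\begin{align*}
\EE u^1&=\alpha\,(\EE g-\tfrac34)+\EE[fG],\\
\EE u^2&=\EE[g\,(f-\tfrac14)]+\tfrac12\beta_1(\alpha-\tfrac12)+\sum_{n\ge2}2^{-n}\beta_n\,\EE[\II_{B_n}(\tfrac13-f)].
\end{align*}
Player 1 can choose $\alpha$ and $f$ separately, and player 2 can choose $g$ and each $\beta_n$ separately. Suppose that the profile is an equilibrium.

Assume first that all $\beta_n$ vanish. Then $\EE[f\mid B_n]\ge\frac13$ for every $n\ge2$, so $f\ge\frac13$ almost surely by martingale convergence. Optimality gives, in turn, $g=1$ almost surely, $\alpha=1$ and $\beta_1=1$. This is a contradiction.

Otherwise, let $n$ be the least index with $\beta_n>0$. Then $G$ has a symmetric atomless law and is independent of $\xi_1,\dots,\xi_{n-1}$. Optimality gives $f=\II_{\{G>0\}}$ and then $g=f$, almost surely. So $\EE g=\frac12$ and $\alpha=0$. If $n=1$, the coefficient of $\beta_1$ in $\EE u^2$ is $-\frac14$. If $n\ge2$, the coefficient of $\beta_n$ is $-2^{-n}\PP(B_n)/6$. In both cases optimality requires $\beta_n=0$, again a contradiction.
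\end{proof}

\section{Conclusion}\label{sec7}

Under non-explosion, an $N$-person POSMG with risk probability criteria and finite sets of actions, private signals and initial types has a Nash equilibrium, and also a sequential equilibrium. Its Nash equilibrium risks are described by the largest solution of a set-valued Shapley equation. In the zero-sum public case this gives the value, the uniqueness statement and the stationary saddle point of \citet{wen2025}. With countably many private signals, a Nash equilibrium may not exist.

The profiles of Theorems~\ref{thm:main} and \ref{thm:seq} come from different constructions. We have not determined whether a sequential equilibrium can always be chosen in the stationary form \eqref{eq:stat}. Another question is which further conditions on the kernel restore existence when the private signals are infinite and the sojourn times remain public.

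\end{document}
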